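# Calibrating Uncertainty Sets under Label Shift without the Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what an unlabeled test covariate is worth when the uncertainty set of a contextual robust linear program must be calibrated under label shift. The existing guarantee pays for the error of an estimated density ratio, and for continuous labels this error does not vanish uniformly. We study additive noise models. We show that an unlabeled covariate can be converted into an exact draw of the test residual, under all label shifts at once, if and only if the law of the noise is a convolution factor of the law of the prediction. Without this condition, we give an algorithm whose coverage error matches that of an oracle knowing the training distribution, up to logarithmic factors and a parametric term. It works in every dimension and needs no smoothness of the density ratio. In the Gaussian model, the parametric rate is attainable exactly when the covariates explain at least half of the variance in every direction. For a scalar objective we determine the minimax exponent below this threshold.

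## 1 Introduction

Contextual robust optimization predicts the objective vector of a linear program from covariates, and then optimizes against an uncertainty set around the prediction. Cai, Jiang and Li (2024) study this problem when the test distribution differs from the training distribution and the test data are unlabeled. They choose the size of a box by reweighting the training data with an estimated density ratio. Under label shift, estimating this ratio is an ill-posed inverse problem.

Their illustrative example suggests a way around it. There the objective is the sum of a Gaussian covariate and independent Gaussian noise. A label shift moves both summands, and their figure is drawn for equal variances. In that case the observed covariate and the unobserved noise have the same test distribution, so the box could be calibrated on the covariates themselves. We ask how far this coincidence extends: *when is an unlabeled test covariate as good as a labeled test residual, and what is it worth otherwise?* Our contributions are the following.

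First, we characterize the additive models in which test residuals can be simulated exactly from test covariates (Theorem 1). When the shift is identifiable through the noise, either one covariate suffices or no finite number does.

Second, we give an algorithm that is near-optimal for each training distribution separately, without knowing that distribution (Theorem 2). For bounded objectives satisfying the condition of Theorem 1, its error with $M$ test covariates is $O(\sqrt{\log M/M})$ in every dimension.

Third, we locate a phase transition in the Gaussian example at $R^2=1/2$, and we find the exponent below it in the scalar case (Theorem 3).

**Related Literature.** Weighted conformal prediction is due to Tibshirani et al. (2019), and Podkopaev and Ramdas (2021) treat discrete label shift. Isaev et al. (2026) give minimax limits for calibrating a fixed score under a known covariate shift. For continuous labels, existing methods estimate the density ratio (Zhang et al., 2013) or restrict it to a parametric family (Choi, 2026a,b). Liu and Guo (2026) estimate it at rate $M^{-\iota/(2\iota+2)}$ under a source condition of order $\iota$. We assume only that it is bounded.

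The closest work is Lee, Ma and Zhao (2023). They estimate test functionals of a scalar label at the parametric rate, assuming smoothness and a bounded solution of an integral equation; see Bennett et al. (2023) for general inverse problems. We use the same equation. We determine when it has a solution that is a Markov kernel, and Theorem 2 does not require it to have a solution at all.

The Gaussian example is also an empirical Bayes problem. Armstrong et al. (2022) calibrate intervals around a linear estimator conservatively from moments. For posterior-based sets, Xie (2026) obtains logarithmic coverage error, and Kim and Sen (2026) obtain polynomial error when the prior is itself a Gaussian mixture. Polynomial rates for very smooth functionals are known in deconvolution (Butucea and Comte, 2009).

Theorem 1 is a comparison of experiments in the sense of Blackwell (1953). Convolution factors also govern the comparison of translation experiments (Boll, 1955), although ours are not translation experiments. Our sampling step is a form of data thinning (Neufeld et al., 2024). For a *known* model, the link between minimax risk, moduli of continuity and duality is due to Donoho and Liu (1991); see also Polyanskiy and Wu (2019).

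## 2 Problem Setup

### 2.1 Robust Contextual LP

Let $c\in\mathbb R^n$ be the objective vector and $z\in\mathbb R^d$ the covariates, with training distribution $\mathcal P$. Fix a prediction model $f$ and a vector $h\in(0,\infty)^n$. The prediction, the residual and the score are
$$u=f(z),\qquad r=c-u,\qquad s(r)=\max_j |r_j|/h_j .$$
For a size $\eta$, the decision maker solves
$$\min_x\ \max_{c\in\mathcal U_\eta(z)} c^\top x\quad\text{s.t. } Ax=b,\ x\ge0,\qquad \mathcal U_\eta(z)=[f(z)-\eta h,\ f(z)+\eta h].$$
This is the box of Cai et al. with a constant quantile model. The optimal value bounds the realized cost whenever $s(r)\le\eta$, and it increases with $\eta$. We therefore want this event to have test probability close to a target $\alpha\in(0,1)$.

**Assumption 1.** Under $\mathcal P$, the residual $r$ is independent of $z$ and has a density $\gamma$.

We write $\mu$ for the law of $u$ under $\mathcal P$, and we use one symbol for a law and its density. The Fourier transform of $\gamma$ is $\mathcal F\gamma(t)=\int e^{\mathrm it^\top r}\gamma(r)\,dr$.

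### 2.2 Label Shift

A label shift is a distribution $d\mathcal Q_w=w(c)\,d\mathcal P$. Under $\mathcal Q_w$ the residual changes its law and is in general no longer independent of $z$. Fix $0<\underline w<1<\bar w$ and put
$$\mathcal W=\{w:\ \underline w\le w\le\bar w,\ \mathbb E_{\mathcal P}w(c)=1\},\qquad \delta=\tfrac14\min(1-\underline w,\ \bar w-1).$$
The test data $\mathcal D_{\rm Te}=\{z_1',\dots,z_M'\}$ are i.i.d. covariates from $\mathcal Q_w$. The coverage of the box is $F_w(\eta)=\mathcal Q_w(s(r)\le\eta)$, so $F_1$ is its training coverage. Our benchmark is
$$\mathcal R_M(\mathcal P,\alpha)=\inf_{\hat\eta}\sup_{w\in\mathcal W}\mathbb E\,|F_w(\hat\eta)-\alpha|,\qquad \mathcal R_M(\mathcal P)=\sup_{\alpha\in(0,1)}\mathcal R_M(\mathcal P,\alpha).$$
The infimum is over randomized rules that see $\mathcal D_{\rm Te}$ and *know* $\mathcal P$. The absolute value is inside the expectation, so randomizing between a tiny box and a huge one does not help.

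Cai et al. reweight a calibration sample $\mathcal D_2\sim\mathcal P$ by a fixed estimate $\hat w\in[\underline w,\bar w]$. With $d\hat{\mathcal Q}\propto\hat w\,d\mathcal P$, their Corollary 1 states that
$$\big|\mathbb P(c_{\rm new}\in\mathcal U_{\hat\eta}(z_{\rm new}))-\alpha\big|\le\frac{\bar w/\underline w}{|\mathcal D_2|+1}+D_{\rm TV}(\mathcal Q_w,\hat{\mathcal Q}).\tag{1}$$
The last term cannot be made uniformly small.

**Proposition 1.** *Under Assumption 1, for every $M$ and every estimator $\hat{\mathcal Q}$, even one that knows $\mathcal P$, we have $\sup_{w\in\mathcal W}\mathbb E\,D_{\rm TV}(\mathcal Q_w,\hat{\mathcal Q})\ge\delta/16$.*

All proofs are in the appendix.

## 3 Calibration without the Density Ratio

### 3.1 Exact Calibration

An *$M$-point simulator* is a Markov kernel, possibly depending on $\mathcal P$, that maps $M$ covariates to a vector $r'\in\mathbb R^n$. We require that for every $w\in\mathcal W$, if the covariates are i.i.d. from $\mathcal Q_w$, then $r'$ has the law of $r$ under $\mathcal Q_w$.

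We say that *the noise divides the signal* if $\mu=\gamma*\nu$ for some probability measure $\nu$. For independent $e\sim\gamma$ and $v\sim\nu$, let $T_{\gamma,\nu}(\cdot\mid u)$ be the conditional law of $e$ given $e+v=u$.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) The noise divides the signal.*

*(ii) A one-point simulator exists.*

*When they hold, $r'\sim T_{\gamma,\nu}(\cdot\mid f(z))$ has the law of the test residual under every label shift, bounded or not. If $\mathcal F\gamma\ne0$ on a dense set, they are also equivalent to:*

*(iii) An $M$-point simulator exists for some finite $M$.*

*Without Assumption 1, if $\mathbb E_{\mathcal P}\|c\|^2<\infty$ and $f(z)=\mathbb E_{\mathcal P}[c\mid z]$, then (ii) implies $\operatorname{Cov}_{\mathcal P}(r)\preceq\operatorname{Cov}_{\mathcal P}(u)$.*

Condition (i) holds, for example, when the training cost is a sum of i.i.d. increments and the covariates reveal at least half of them. The increments can have any density. The last statement shows that "half" cannot be lowered in any model: exact simulation from one covariate needs $R^2\ge1/2$ in every direction.

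The theorem gives a calibration rule. We state it for a fitted model $(\tilde\gamma,\tilde\nu)$ and an arbitrary predictor $f$, without Assumption 1.

**Corollary 1.** *Suppose $r$ has a density. Let $\tilde\gamma,\tilde\nu$ be probability measures, and let $\Delta$ be the total variation distance between the training law of $(u,r)$ and $(\tilde\gamma*\tilde\nu)\otimes\tilde\gamma$. Draw $r_j'\sim T_{\tilde\gamma,\tilde\nu}(\cdot\mid f(z_j'))$ independently. Let $\hat\eta$ be the $\ell$-th smallest of the $s(r_j')$, where $\ell=\lceil\alpha(M+1)\rceil\le M$.*

*Then for each $w\in\mathcal W$, $\hat\eta$ can be coupled with $Y\sim{\rm Beta}(\ell,M+1-\ell)$ so that $|F_w(\hat\eta)-Y|\le2\bar w\Delta$. In particular,*
$$\big|\mathbb P(c_{\rm new}\in\mathcal U_{\hat\eta}(z_{\rm new}))-\alpha\big|\le\frac1{M+1}+2\bar w\Delta .$$
*If $\Delta=0$, then $F_w(\hat\eta)$ has exactly this Beta law under every label shift.*

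This Beta law is the coverage law of split conformal prediction with $M$ *labeled* test points. The error $\Delta$ concerns only the fit of the model to the training distribution.

Theorem 1 also improves the guarantee for the original reweighting method.

**Corollary 2.** *Suppose Assumption 1 holds, the noise divides the signal, and $\hat w$ depends only on $c$. Then the last term of (1) can be replaced by the total variation distance between the laws of $f(z)$ under $\mathcal Q_w$ and under $\hat{\mathcal Q}$.*

So weights that reproduce the observable predictions give correct coverage, however far they are from $w$.

### 3.2 Algorithm

We now drop divisibility and treat $\mu$ and $\gamma$ as unknown. We use two training samples $\mathcal D_1,\mathcal D_2$ of size $M$ each, discarding data if necessary to make the sizes equal.

**Assumption 2.** There are known $L\ge1$ and $\beta\in(0,1]$, and a known set $B\subset\mathbb R^n$ of volume $V\in[1,\infty)$, such that $\mu$ and $\gamma$ have densities bounded by $L$ and
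$$\mathbb E_{\mathcal P}\|r\|\le L,\qquad \|\gamma(\cdot+y)-\gamma\|_1\le L\|y\|^\beta\ \text{ for all }y,\qquad \mathcal P(c\notin B)\le1/M .$$

The exponent $\beta$ may be arbitrarily small, and $\gamma$ may be discontinuous. The volume $V$ is constant for bounded objectives and polylogarithmic in $M$ under exponential tails. Put
$$\tau=20\sqrt{\frac{n\log M}{\beta M}},\qquad \tau'=2\tau+\frac{2(n+1)L}{M},\qquad \varepsilon=\sqrt{LV}\,\tau' .$$

The algorithm looks for a function $T$ with $\mathbb E[T(u)\mid c]\approx\mathbb P(s(r)\le\eta\mid c)$. Label shift changes neither side, so the test average of $T$ estimates $F_w(\eta)$. We find $T$ by playing against an adversary $\xi$ that searches for a shift exposing the mismatch. Below, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R^n)$.

---

**Algorithm 1: Box calibration under unknown label shift**

*Noise estimation*

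1. Sort the residuals of $\mathcal D_1$ by increasing score as $r_{(1)},\dots,r_{(M)}$. Put $\eta_k=s(r_{(k)})$ and $\varphi_k(t)=M^{-1}\sum_{i\le k}e^{\mathrm it^\top r_{(i)}}$.
2. Define the real function $g_k$ by $\mathcal Fg_k(t)=\varphi_k(t)\,(1-\tau/|\varphi_k(t)|)_+\,\mathbf 1\{\|t\|\le M^{1/\beta}\}$. Put $g=g_M$.

*Coverage estimation*

3. Split each of $\mathcal D_2$ and $\mathcal D_{\rm Te}$ into $J=\lceil24\log M\rceil$ blocks of size $m=\lfloor M/J\rfloor$.
4. Do the following for each $k\le M$, each power of two $\Lambda\in[1,M]$, and each training block. Let $u_1,\dots,u_m$ be the predictions in the block. Set $\lambda=\varepsilon/\Lambda$ and $\xi_1=0$, and for $i=1,\dots,m$ compute
$$T_i(u)=\lambda^{-1}\langle\xi_i,g(\cdot-u)\rangle,\qquad G_i=g_k(\cdot-u_i)-T_i(u_i)\,g(\cdot-u_i),$$
$$\xi_{i+1}=\mathbf 1_B\cdot{\rm clip}_{[-1,1]}\Big(\xi_i+\frac{\lambda}{8L}G_i\Big).$$
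With $\bar T=m^{-1}\sum_iT_i$, average $\bar T(f(z'))$ over the corresponding test block.
5. Let $I_{k,\Lambda}$ be the closed interval of radius $92\bar w\varepsilon\Lambda$ around a median of the $J$ block averages.

*Size selection*

6. For each $k$, take the smallest $\Lambda$ for which $\bigcap_{\Lambda'\ge\Lambda}I_{k,\Lambda'}$ is nonempty. Let $\hat F_k$ be the midpoint of this intersection.
7. Output $\hat\eta=\eta_{\hat k}$, where $\hat k$ minimizes $|\hat F_k-\alpha|$.

---

The ingredients are classical. They are thresholded empirical characteristic functions (cf. Neumann, 1997), online gradient ascent (Zinkevich, 2003), medians of blocks (Nemirovski and Yudin, 1983), and the selection method of Lepski (1990).

### 3.3 Algorithm Analysis

The following modulus measures how far a shift can move the coverage while barely moving the covariates:
$$\omega(x)=\sup\Big\{\mathbb E_{\mathcal P}\big[\xi(c)\mathbf 1\{s(r)\le\eta\}\big]:\ \eta\in[0,\infty],\ |\xi|\le1,\ \big\|\mathbb E_{\mathcal P}[\xi(c)\mid z]\big\|_{L^2(\mathcal P)}\le x\Big\}.$$
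Taking $\xi$ constant shows that $\min(x,1)\le\omega(x)\le1$. Rescaling $\xi$ shows that $\omega(tx)\le t\,\omega(x)$ for $t\ge1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $M\ge200$. For all $\alpha\in(0,1)$ and $w\in\mathcal W$, Algorithm 1 satisfies*
$$\mathbb E\,|F_w(\hat\eta)-\alpha|\ \le\ 1500\,\bar w\,\omega(\varepsilon)\ \le\ C\sqrt{V\log M}\,\Big(\mathcal R_M(\mathcal P)+M^{-1/2}\Big),$$
*where $C$ depends only on $n,L,\beta,\underline w,\bar w$. If the noise divides the signal, then $\omega(\varepsilon)\le\varepsilon$, and the error is at most $C\sqrt{V\log M/M}$.*

The benchmark is the best rule designed for the particular $\mathcal P$ at hand, at its hardest level $\alpha$. The additional term $M^{-1/2}$ is the order of the error of split conformal prediction with labeled test data. For bounded objectives, neither the dimension nor the smoothness $\beta$ affects the order of the price for not knowing $\mathcal P$. This holds although $\mu$ and $w$ are arbitrary bounded functions.

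Two features of the additive model make this possible. The noise enters only through convolutions, whose operator-norm error is the uniform error of a characteristic function. Also, the best response $T_i$ is computed pointwise and does not involve $\mu$. Hence no uniform convergence over a class of functions $T$ is needed.

## 4 Values of Unlabeled Covariates

We return to the example of Cai et al., now in $n$ dimensions. Let $c=z+r$ and $f(z)=z$, where $z\sim\mathcal N(0,\Sigma_1)$ and $r\sim\mathcal N(0,\Sigma_2)$ are independent and nondegenerate. The shift ranges over all of $\mathcal W$, so the test distribution need not be Gaussian.

**Theorem 3.** *Fix $\alpha\in(0,1)$, and let $\varrho$ be the smallest eigenvalue of $\Sigma_2^{-1}\Sigma_1$. The following hold as $M\to\infty$.*

*(a) If $\varrho\ge1$, then $\mathcal R_M(\mathcal P,\alpha)\asymp M^{-1/2}$.*

*(b) If $\varrho<1$, then $\mathcal R_M(\mathcal P,\alpha)\ge M^{-\varrho/2-o(1)}$.*

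*(c) If $n=1$ and the variances satisfy $\sigma_1^2<\sigma_2^2$, then $\mathcal R_M(\mathcal P,\alpha)=M^{-\kappa/2+o(1)}$, where*
$$\kappa=\frac{\operatorname{artanh}(\sigma_1^2/v)}{\operatorname{artanh}(\sigma_2^2/v)},\qquad v=\sqrt{\sigma_2^4+2\sigma_1^2\sigma_2^2}.$$

In the scalar case, put $R^2=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. When $R^2\ge1/2$, $M$ unlabeled covariates calibrate the box exactly as well as split conformal prediction with $M$ labeled points. Below the threshold they are worth $M^{\kappa+o(1)}$ labeled points. For instance, $\kappa\approx0.60$ at $R^2=0.4$ and $\kappa\approx0.26$ at $R^2=0.25$. The equal-variance example of Cai et al. lies exactly on the boundary.

**Discussions.** Under label shift, calibrating a box can be a parametric problem even though the density ratio cannot be estimated uniformly at any rate. The difficulty depends on how the prediction compares with the noise, which is a property of the training distribution.

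Our results concern the size of a box with fixed center and shape, and they do not address the choice of the smallest valid set. Theorem 2 needs independent residuals, whereas Corollary 1 tolerates misspecification. Algorithm 1 operates on functions on $\mathbb R^n$ and has large constants. We make no claim about its computational efficiency and report no experiments. The exact exponent in Theorem 3(b) for $n\ge2$ remains open.

## Appendix A: Proof of Theorems

Expectations of functions of $(c,z)$ are under $\mathcal P$ unless stated otherwise.

### A.1 Proof of Proposition 1

Let $\xi(c)=\cos(t^\top c)$ and $w=1+\delta(\xi-\mathbb E\xi)\in\mathcal W$, and let $\|t\|\to\infty$. Since $c$ has a density, the Riemann–Lebesgue lemma gives $\operatorname{Var}\xi\to1/2$. Since $|\xi-\mathbb E\xi|\le2$,
$$D_{\rm TV}(\mathcal Q_w,\mathcal P)=\tfrac\delta2\mathbb E|\xi-\mathbb E\xi|\ge\tfrac\delta4\operatorname{Var}\xi\to\delta/8 .$$
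On the other hand, $|\mathbb E[\xi\mid z]|\le|\mathcal F\gamma(t)|\to0$. So the total variation distance between the laws of $\mathcal D_{\rm Te}$ under $\mathcal Q_w$ and $\mathcal P$ tends to zero. By the triangle inequality, the risks at $w$ and at $1$ sum to at least $\delta/8-o(1)$. ∎

### A.2 Proof of Theorem 1

**(i) implies (ii).** Under $\mathcal P$, draw $r'\sim T_{\gamma,\nu}(\cdot\mid u)$. Then $(r,r',u-r')\sim\gamma\otimes\gamma\otimes\nu$, and $c$ is the sum of these three vectors. Exchanging the first two gives
$$(c,r')\overset{d}{=}(c,r).\tag{2}$$
Hence $\mathbb E[w(c)\mathbf 1_K(r')]=\mathbb E[w(c)\mathbf 1_K(r)]$ for every Borel set $K$ and every $w\ge0$. This is the claim for every label shift.

**(ii) implies (i).** Apply the simulator to $z$ under $\mathcal P$, obtaining $r'$. The last identity holds for all $w\in\mathcal W$. Since $\mathcal W$ spans the bounded functions, (2) follows. Therefore
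$$u=c-r\overset d=c-r'=r+(u-r').$$
As $r$ is independent of $(z,r')$, we get $\mu=\gamma*\nu$ with $\nu$ the law of $u-r'$.

**The covariance statement.** The derivation of (2) from (ii) did not use Assumption 1. If $f(z)=\mathbb E[c\mid z]$, then $r$ is uncorrelated with both $u$ and $r'$. For every $\theta$, (2) gives
$$\operatorname{Var}(\theta^\top r)=\operatorname{Cov}(\theta^\top c,\theta^\top r)=\operatorname{Cov}(\theta^\top c,\theta^\top r')=\operatorname{Cov}(\theta^\top u,\theta^\top r')\le\sqrt{\operatorname{Var}(\theta^\top u)\operatorname{Var}(\theta^\top r)} .$$

**(iii) implies (ii).** Let $S$ be an $M$-point simulator. By averaging over permutations we may take it symmetric. Let $(c_j,z_j)_{j\le M}$ be i.i.d. from $\mathcal P$, fix a Borel set $K$, and put
$$D=S(K\mid z_1,\dots,z_M)-\frac1M\sum_j\mathbf 1_K(r_j).$$
Then $\mathbb E[D\prod_jw(c_j)]=0$ for $w\in\mathcal W$, and hence for positive multiples of such $w$. These multiples include $1+t\xi$ for any bounded $\xi$ and all small $|t|$. The coefficient of $t^M$ gives $\mathbb E[D\prod_j\xi(c_j)]=0$. Since $D$ is symmetric, polarization gives $\mathbb E[D\prod_j\xi_j(c_j)]=0$ for all bounded $\xi_1,\dots,\xi_M$. Thus
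$$\mathbb E[D\mid c_1,\dots,c_M]=0.\tag{3}$$

Let $\bar S(\cdot\mid u_1,\dots,u_M)$ and $S_1(\cdot\mid u_1)$ be the conditional laws of the simulator's output given the indicated predictions. The residuals are independent of the covariates, so (3) remains true with $\bar S$ in place of $S$. Define
$$T(\cdot\mid u)=M\,S_1(\cdot\mid u)-(M-1)\gamma,$$
a signed kernel of total mass one. Conditioning (3) on $c_1$ alone yields
$$\mathbb E[T(K\mid u)\mid c]=\mathcal P(r\in K\mid c).\tag{4}$$

It remains to show that $T\ge0$. Put $D'=\bar S(K\mid u_1,\dots,u_M)-M^{-1}\sum_jT(K\mid u_j)$. By (3) and (4), $\mathbb E[D'\mid c_1,\dots,c_M]=0$. So for all $t_1,\dots,t_M$,
$$0=\mathbb E\big[D'e^{\mathrm i\sum_jt_j^\top c_j}\big]=\mathbb E\big[D'e^{\mathrm i\sum_jt_j^\top u_j}\big]\prod_j\mathcal F\gamma(t_j).$$
The first factor on the right is continuous and vanishes on a dense set, so it vanishes everywhere. Hence $D'=0$ almost surely.

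Suppose $T(K\mid u)<0$ on a set of positive $\mu$-measure. With positive probability all the $u_j$ lie in that set, and then $\bar S(K\mid u_1,\dots,u_M)<0$, which is impossible. Letting $K$ range over a countable generating algebra shows that $T(\cdot\mid u)$ is a probability measure for $\mu$-almost every $u$. By (4), it is a one-point simulator. Finally, (ii) trivially implies (iii). ∎

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $H$ be the distribution function of $s(r_j')$, and let $K=\{s\le\eta\}$. Then
$$H(\eta)-F_w(\eta)=\mathbb E\big[w(u+r)\big(T_{\tilde\gamma,\tilde\nu}(K\mid u)-\mathbf 1_K(r)\big)\big].$$
The integrand is bounded by $\bar w$ in absolute value. By the argument for (2), it has mean zero under the fitted law. So $\sup|H-F_w|\le2\bar w\Delta$, and $H=F_w$ for every label shift if $\Delta=0$.

By the quantile transformation we may write $\hat\eta=H^{-1}(Y)$, where $Y$ is the $\ell$-th smallest of $M$ independent uniform variables. Then $H(\hat\eta-)\le Y\le H(\hat\eta)$. Since $F_w$ is continuous, $|F_w(\hat\eta)-Y|\le\sup|H-F_w|$. Finally, $\mathbb EY=\ell/(M+1)$. ∎

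**Corollary 2.** Apply (1) with test distribution $\hat{\mathcal Q}$, for which its last term vanishes. Given the calibration sample, the coverage event depends only on the test residual. Both $\mathcal Q_w$ and $\hat{\mathcal Q}$ are label shifts. So their residual laws arise from their laws of $f(z)$ through the same kernel $T_{\gamma,\nu}$, and a Markov kernel does not increase total variation distance. ∎

### A.4 A Two-Point Bound

**Lemma 1.** *Let $F_1(\eta_0)=\alpha$ and $K=\{s\le\eta_0\}$. If $|\xi|\le1$ and $\|\mathbb E[\xi(c)\mid z]\|_{L^2(\mathcal P)}\le M^{-1/2}$, then*
$$\mathcal R_M(\mathcal P,\alpha)\ge\frac\delta6\big|\operatorname{Cov}(\xi(c),\mathbf 1_K(r))\big|\ge\frac\delta6\Big(\big|\mathbb E[\xi(c)\mathbf 1_K(r)]\big|-M^{-1/2}\Big).$$

*Proof.* Let $w=1+\delta(\xi-\mathbb E\xi)$. Then $w\in\mathcal W$, $w\le3/2$, and
$$D:=F_w(\eta_0)-\alpha=\delta\operatorname{Cov}(\xi(c),\mathbf 1_K(r)).$$
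The boxes are nested, so $|F_w(\eta)-F_w(\eta_0)|\le\frac32|F_1(\eta)-\alpha|$. Hence for every $\eta$,
$$|F_w(\eta)-\alpha|+|F_1(\eta)-\alpha|\ge\tfrac23|D|.$$
The $\chi^2$-divergence between the laws of $\mathcal D_{\rm Te}$ under $w$ and $1$ is at most $(1+\delta^2/M)^M-1<1$. Their total variation distance is therefore at most $1/2$, and the two risks sum to at least $|D|/3$. The second inequality follows from $|\mathbb E\xi|\le M^{-1/2}$. ∎

### A.5 Proof of Theorem 2

If $\varepsilon>1$, then $\omega(\varepsilon)=1$ and the first inequality is trivial. In Steps 1–5 we assume $\varepsilon\le1$, so that $\omega:=\omega(\varepsilon)\in[\varepsilon,1]$. Since $M\ge200$, we have $m\ge M/(50\log M)$. Hence
$$\varepsilon^2\ge LV/m\ge1/m\ge1/M .$$

**Step 1: the noise estimates.** Let $\mathcal E$ be the event that, for all $\eta\in[0,\infty]$ and $\|t\|\le M^{1/\beta}$, the average of $e^{\mathrm it^\top r}\mathbf 1\{s(r)\le\eta\}$ over $\mathcal D_1$ is within $\tau$ of its mean. We claim that $\mathbb P(\mathcal E^c)\le(4+2L)/M$.

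Take an $M^{-2}$-net of the ball $\{\|t\|\le M^{1/\beta}\}$ that contains $0$ and has at most $(1+2M^{2+1/\beta})^n\le M^{4n/\beta}$ points. Take also the $j/M$-quantiles of the continuous variable $s(r)$, for $j=1,\dots,M$, with the last one equal to $\infty$. Put $x=\tau/4$. Apply Hoeffding's inequality to real and imaginary parts. All deviations on this grid are at most $x$, except with probability
$$4M^{5n/\beta}e^{-Mx^2/4}\le4/M .$$
By Markov's inequality, the empirical and true means of $\|r\|$ sum to at most $M$, except with probability $2L/M$.

Outside these two events, moving $t$ to the net changes a deviation by at most $1/M$. Moving $\eta$ to a neighboring quantile changes it by at most $2/M+2x$, by the grid bound at $t=0$. The total is $3x+3/M\le\tau$, which proves the claim.

From now on we condition on $\mathcal D_1$ and assume $\mathcal E$. Put $K_k=\{s\le\eta_k\}$ and $\gamma_k=\gamma\mathbf 1_{K_k}$. For $\|t\|\le M^{1/\beta}$, soft thresholding gives
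$$|\mathcal Fg_k|\le|\mathcal F\gamma_k|,\qquad|\mathcal Fg_k-\mathcal F\gamma_k|\le2\tau .$$

For larger $\|t\|$ we have $\mathcal Fg_k=0$, and we bound $\mathcal F\gamma_k$ directly. A coordinate slab of width $\rho$ is the difference of a half-space and its translate, so it has $\gamma$-mass at most $L\rho^\beta/2$. The symmetric difference of $K_k$ and $K_k-y$ lies in $2n$ slabs of width at most $\|y\|$. Hence
$$\|\gamma_k(\cdot+y)-\gamma_k\|_1\le(n+1)L\|y\|^\beta .$$
For $y=\pi t/\|t\|^2$, the left side is at least $2|\mathcal F\gamma_k(t)|$. So $|\mathcal F\gamma_k(t)|\le2(n+1)L/M$ when $\|t\|>M^{1/\beta}$.

The same argument with $\eta=\infty$ applies to $g$ and $\gamma$. Since $\|\gamma\|_2^2\le L$, we obtain
$$\|g_k\|_2^2,\ \|g\|_2^2\le L,\qquad\|\mathcal Fg_k-\mathcal F\gamma_k\|_\infty,\ \|\mathcal Fg-\mathcal F\gamma\|_\infty\le\tau'.\tag{5}$$

**Step 2: duality.** Fix $k$. Write $\|T\|_\mu$ for the norm of $L^2(\mu)$ and $\|\cdot\|_B$ for the norm of $L^1(B)$. For $T\in L^2(\mu)$ define
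$$R(T)=\mu*\gamma_k-(T\mu)*\gamma,\qquad\tilde R(T)=\mu*g_k-(T\mu)*g .$$
By Assumption 1, for bounded $\xi$,
$$\int\xi\,R(T)=\mathbb E\big[\xi(c)\big(\mathbf 1_{K_k}(r)-T(u)\big)\big].\tag{6}$$
By Cauchy–Schwarz, Plancherel's theorem, (5) and $\mu\le L$,
$$\|\tilde R(T)-R(T)\|_B\le\sqrt V\,\tau'\big(\|\mu\|_2+\|T\mu\|_2\big)\le\varepsilon(1+\|T\|_\mu)\quad\text{for all }T.\tag{7}$$

The function $(\xi,T)\mapsto\int\xi R(T)+\varepsilon\|T\|_\mu$ is convex and continuous in $T$. It is affine and weak\* continuous in $\xi$, and the unit ball of $L^\infty$ is weak\* compact. Sion's minimax theorem and (6) give
$$\inf_T\big\{\|R(T)\|_1+\varepsilon\|T\|_\mu\big\}=\sup_{|\xi|\le1}\inf_T\Big\{\mathbb E[\xi(c)\mathbf 1_{K_k}(r)]-\mathbb E\big[T(u)\,\mathbb E[\xi(c)\mid z]\big]+\varepsilon\|T\|_\mu\Big\}.$$
Here $\mathbb E[\xi(c)\mid z]$ is a function of $u$. If its norm exceeds $\varepsilon$, the inner infimum is $-\infty$. Otherwise the infimum is attained at $T=0$. So the right side is at most $\omega$.

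Let $\Lambda^*$ be the power of two in $[2\omega/\varepsilon,4\omega/\varepsilon)$. It satisfies $1\le\Lambda^*\le4\sqrt M\le M$. There is a $T^*$ with
$$\|R(T^*)\|_1+\varepsilon\|T^*\|_\mu\le\varepsilon\Lambda^*.\tag{8}$$

**Step 3: one training block.** Fix $\Lambda\ge\Lambda^*$, and let $\zeta=\lambda/(8L)$ be the step size. The update of $\xi_i$ is the $L^2$ projection onto the convex set $\Xi=\{\xi:|\xi|\le\mathbf 1_B\}$. So for $\xi\in\Xi$,
$$\|\xi_{i+1}-\xi\|_2^2\le\|\xi_i-\xi\|_2^2-2\zeta\langle\xi-\xi_i,G_i\rangle+\zeta^2\|G_i\|_2^2 .$$
Summing over $i$ and maximizing over $\xi\in\Xi$ gives
$$\Big\|\sum_iG_i\Big\|_B\le\sum_i\langle\xi_i,G_i\rangle+\frac V{2\zeta}+\frac\zeta2\sum_i\|G_i\|_2^2 .$$

Both $\xi_i$ and $T_i$ are determined by $u_1,\dots,u_{i-1}$. Given these, $G_i$ has mean $\tilde R(T_i)$, and by (5) the mean of $\|G_i\|_2^2$ is at most $2L(1+\|T_i\|_\mu^2)$. The martingale sum $Z=\sum_i(G_i-\tilde R(T_i))$ satisfies
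$$\|Z\|_B\le\sqrt V\|Z\|_2\le\frac V{2\zeta}+\frac\zeta2\|Z\|_2^2,\qquad\mathbb E\|Z\|_2^2\le\sum_i\mathbb E\|G_i\|_2^2 .$$
Since $m\tilde R(\bar T)=\sum_iG_i-Z$ and $2L\zeta=\lambda/4$, it follows that
$$m\,\mathbb E\|\tilde R(\bar T)\|_B\le\sum_i\mathbb E\langle\xi_i,\tilde R(T_i)\rangle+\frac{8LV}\lambda+\frac\lambda4\sum_i\big(1+\mathbb E\|T_i\|_\mu^2\big).$$

Next, $\langle\xi_i,(T\mu)*g\rangle=\lambda\int TT_i\,d\mu$. So $T_i$ minimizes $T\mapsto\langle\xi_i,\tilde R(T)\rangle+\frac\lambda2\|T\|_\mu^2$. Comparing with $T^*$,
$$\langle\xi_i,\tilde R(T_i)\rangle\le\|\tilde R(T^*)\|_B+\tfrac\lambda2\|T^*\|_\mu^2-\tfrac\lambda2\|T_i\|_\mu^2 .$$
Combine the last two displays and use $\|\bar T\|_\mu^2\le m^{-1}\sum_i\|T_i\|_\mu^2$. This gives
$$\mathbb E\Big[\|\tilde R(\bar T)\|_B+\frac\lambda4\|\bar T\|_\mu^2\Big]\le\|\tilde R(T^*)\|_B+\frac\lambda2\|T^*\|_\mu^2+\frac\lambda4+\frac{8LV}{\lambda m}\le11\,\varepsilon\Lambda.\tag{9}$$
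For the last inequality, (7), (8) and $LV/m\le\varepsilon^2$ bound the four terms by $2\varepsilon\Lambda$, $\varepsilon\Lambda/2$, $\varepsilon\Lambda/4$ and $8\varepsilon\Lambda$.

**Step 4: one test block.** Condition on $\bar T$. By (6), the test average has bias $-\int wR(\bar T)$ as an estimate of $F_w(\eta_k)$. Its error has three parts.

- By (7), the integral over $B$ is at most $\bar w\|\tilde R(\bar T)\|_B+\bar w\varepsilon(1+\|\bar T\|_\mu)$ in absolute value.
- By (6), Cauchy–Schwarz and $\mathcal P(c\notin B)\le\varepsilon^2$, the integral over the complement of $B$ is at most $\bar w\varepsilon(1+\|\bar T\|_\mu)$ in absolute value.
- The standard deviation is at most $\sqrt{\bar w/m}\,\|\bar T\|_\mu\le\bar w\varepsilon\|\bar T\|_\mu$.

So the conditional mean absolute error is at most
$$\bar w\Big(\|\tilde R(\bar T)\|_B+3\varepsilon+3\varepsilon\|\bar T\|_\mu\Big)\le\bar w\Big(\|\tilde R(\bar T)\|_B+\frac\lambda4\|\bar T\|_\mu^2+12\,\varepsilon\Lambda\Big).$$
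By (9), its expectation is at most $23\bar w\varepsilon\Lambda$.

**Step 5: selection.** By Markov's inequality, each block average is within $92\bar w\varepsilon\Lambda$ of $F_w(\eta_k)$ with probability at least $3/4$. The blocks are independent given $\mathcal D_1$. By Hoeffding's inequality, $I_{k,\Lambda}$ misses $F_w(\eta_k)$ with probability at most $e^{-J/8}\le M^{-3}$.

Hence, except with probability $1/M$, we have $F_w(\eta_k)\in I_{k,\Lambda}$ for all $k$ and all $\Lambda\ge\Lambda^*$. On this event the value of $\Lambda$ chosen in line 6 is at most $\Lambda^*$. So $\hat F_k\in I_{k,\Lambda^*}$, and
$$|\hat F_k-F_w(\eta_k)|\le184\,\bar w\varepsilon\Lambda^*\le736\,\bar w\omega\quad\text{for all }k .$$

The event $\mathcal E$ at $t=0$ gives $|F_1(\eta_k)-k/M|\le\tau$. Therefore consecutive terms of $0,F_w(\eta_1),\dots,F_w(\eta_M),1$ differ by at most $3\bar w\tau$. Some $F_w(\eta_k)$ is thus within $3\bar w\tau$ of $\alpha$, and
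$$|F_w(\hat\eta)-\alpha|\le3\bar w\tau+1472\,\bar w\omega .$$
The exceptional events have total probability at most $(5+2L)/M\le\varepsilon$. Since $\tau\le\varepsilon\le\omega$, the first inequality of the theorem follows.

**Step 6: comparison with the oracle.** Lemma 1 gives
$$\omega(M^{-1/2})\le(6/\delta)\,\mathcal R_M(\mathcal P)+M^{-1/2}.$$
Sizes $\eta$ with $F_1(\eta)\in\{0,1\}$ are not covered by the lemma, but they contribute at most $M^{-1/2}$ to the supremum. The second inequality of the theorem now follows from $\omega(\varepsilon)\le\varepsilon\sqrt M\,\omega(M^{-1/2})$ and $\varepsilon\sqrt M=O(\sqrt{V\log M})$.

If the noise divides the signal, then (2) gives
$$\mathbb E[\xi(c)\mathbf 1_K(r)]=\mathbb E\big[\mathbb E[\xi(c)\mid z]\,T_{\gamma,\nu}(K\mid u)\big]\le\|\mathbb E[\xi(c)\mid z]\|_{L^2(\mathcal P)} .$$
Hence $\omega(\varepsilon)\le\varepsilon$. ∎

### A.6 Proof of Theorem 3

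Let $K=\{s\le\eta_0\}$ be the box with $F_1(\eta_0)=\alpha$. Constants in this section do not depend on $M$, $k$ or $w$.

**Part (a).** Here $\Sigma_1\succeq\Sigma_2$, so the noise divides the signal with $\nu=\mathcal N(0,\Sigma_1-\Sigma_2)$. Corollary 1 gives
$$\mathcal R_M(\mathcal P,\alpha)\le\mathbb E|Y-\alpha|\le\frac1{M+1}+\frac1{2\sqrt M}$$
for large $M$. For the lower bound, let $\xi_*(c)=\mathcal P(r\in K\mid c)$. This function is positive and continuous and vanishes at infinity, so its variance is positive. Lemma 1 with $\xi=M^{-1/2}\xi_*$ gives the lower bound $\frac\delta6M^{-1/2}\operatorname{Var}\xi_*$.

**Part (b).** Choose $\theta$ with $\theta^\top\Sigma_2\theta=1$ and with $\varrho'=\theta^\top\Sigma_1\theta<1$ arbitrarily close to $\varrho$. We may also require that the numbers $\theta^\top x$ are distinct over the vertices $x$ of $K$. In particular, all $\theta_j\ne0$. Integrating by parts once in each coordinate gives, as $t\to\infty$,
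$$\int_Ke^{\mathrm it\theta^\top r}\gamma(r)\,dr=\frac1{\prod_j(\mathrm it\theta_j)}\Big(\sum_x\pm\gamma(x)e^{\mathrm it\theta^\top x}+o(1)\Big).$$
The $o(1)$ collects integrals over faces of positive dimension, which tend to zero by the Riemann–Lebesgue lemma.

Over any $t$-interval of length $C$, the squared modulus of the vertex sum has average $\sum_x\gamma(x)^2+O(1/C)$. So for a large fixed $C$ there is a $t\in[\sqrt{\log M},\sqrt{\log M}+C]$ at which the integral has modulus at least a positive constant times $t^{-n}$. The integral is real by symmetry.

Take $\xi(c)=\cos(t\theta^\top c)$. Then $|\mathbb E[\xi(c)\mid z]|\le e^{-t^2/2}\le M^{-1/2}$, and
$$\big|\mathbb E[\xi(c)\mathbf 1_K(r)]\big|=e^{-\varrho't^2/2}\Big|\int_Ke^{\mathrm it\theta^\top r}\gamma(r)\,dr\Big|\ge M^{-\varrho'/2-o(1)} .$$
Apply Lemma 1 and let $\varrho'\to\varrho$.

**Part (c).** We may take $h=1$. Write $a=\sigma_1^2$ and $b=\sigma_2^2$, so that $a<b<v$ and $v^2-b^2=2ab$. Let $\phi_p$ be the density of $\mathcal N(0,p)$.

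We use the Hermite functions $\chi_k(y)=(2^kk!)^{-1/2}H_k(y)e^{-y^2/2}$. They form an orthogonal basis of $L^2(\mathbb R)$, with $\int\chi_k^2=\sqrt\pi$ and $\int y^2\chi_k^2=\sqrt\pi(k+\frac12)$. They satisfy $|\chi_k|\le1$ (Indritz, 1961) and
$$\chi_k''=-(2k+1-y^2)\chi_k,\qquad\chi_k'=\sqrt{2k}\,\chi_{k-1}-y\chi_k .$$
For fixed $y$ and $k\to\infty$ (Szegő, 1975, §8.22),
$$\chi_k(y)=\Big(\frac2{\pi k}\Big)^{1/4}\Big(\cos\big(y\sqrt{2k+1}-k\pi/2\big)+o(1)\Big).\tag{10}$$

*Diagonalization.* Put $\xi_k(c)=\chi_k(c/\sqrt v)$. The generating function of the Hermite polynomials reads
$$\sum_k\sqrt{2^k/k!}\;\xi_k(c)\,t^k=\exp\Big(t^2-\frac{(c-2t\sqrt v)^2}{2v}\Big).$$
Convolve with $\phi_p$, where $0<p<v$, and compare coefficients. This gives
$$(\xi_k*\phi_p)(x)=\sqrt{\frac v{v+p}}\;\rho_p^k\,\chi_k(y)\,e^{py^2/(2v)},\qquad y=x\sqrt{\frac v{v^2-p^2}},\quad\rho_p=\sqrt{\frac{v-p}{v+p}}.\tag{11}$$

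Let $e_k=\xi_k*\phi_b$, so that $e_k(z)=\mathbb E[\xi_k(c)\mid z]$. For $p=b$ we have $by^2/v=x^2/(2a)$, so the squared exponential factor in (11) cancels the exponential in $\phi_a$. Hence
$$\mathbb E[e_k(z)e_l(z)]=C_0\,\rho_b^{2k}\,\mathbf 1\{k=l\},\qquad 0<C_0=\mathbb Ee_0(z)^2\le1.\tag{12}$$
This is the known diagonalization of a Gaussian kernel under a Gaussian measure (Zhu et al., 1998).

For $p=a$, formula (11) gives
$$A_k(\eta):=\mathbb E[\xi_k(c)\mathbf 1\{|r|\le\eta\}]=\int_{-\eta}^\eta(\xi_k*\phi_a)\,\phi_b=\rho_a^k\int_{-y_\eta}^{y_\eta}\chi_k\,\psi .\tag{13}$$
Here $y_\eta=\eta\sqrt{v/(v^2-a^2)}$, and $\psi$ is a smooth, positive, even function that does not depend on $k$.

Let $k_0$ be the least integer with $\rho_b^{k_0}\le M^{-1/2}$, so that $k_0\asymp\log M$. Since $\log(1/\rho_p)=\operatorname{artanh}(p/v)$, we have $\rho_a^{k_0}\asymp M^{-\kappa/2}$. Also $\rho_a>\rho_b$, so $\kappa<1$.

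*Lower bound.* Put $y_0=y_{\eta_0}>0$. For large even $k$, let $\psi_k=\psi/(2k+1-y^2)$. On $[-y_0,y_0]$, this function and its first two derivatives are $O(1/k)$. Two integrations by parts give
$$\int_{-y_0}^{y_0}\chi_k\psi=-\int_{-y_0}^{y_0}\chi_k''\psi_k=-2\sqrt{2k}\,\chi_{k-1}(y_0)\,\psi_k(y_0)+O(1/k).$$

Let $k$ run over the even integers in $[k_0,k_0+C\sqrt{k_0}]$, with $C$ large and fixed. The phase $y_0\sqrt{2k-1}$ then advances by more than $\pi$, in steps of size $o(1)$. So some such $k$ has $|\sin(y_0\sqrt{2k-1})|\ge1/2$. For this $k$, (10) and (13) give
$$|A_k(\eta_0)|\gtrsim k^{-3/4}\rho_a^k=M^{-\kappa/2-o(1)} .$$
By (12), $\xi_k$ satisfies the hypotheses of Lemma 1. Since $\kappa<1$, the lower bound follows.

*Upper bound.* Fix $\bar\eta$ with $\bar w\,\mathcal P(|r|>\bar\eta)\le1-\alpha$. Then every $F_w$ with $w\in\mathcal W$ takes the value $\alpha$ in $[0,\bar\eta]$. By (13), $|A_k(\eta)|\le C\rho_a^k$ on this interval. Define
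$$T_\eta=\sum_{k\le k_0}\frac{A_k(\eta)}{C_0\rho_b^{2k}}\,e_k,\qquad\hat F(\eta)=\frac1M\sum_jT_\eta(z_j').$$

Consider the function $R_\eta=\phi_a*(\phi_b\mathbf 1_{[-\eta,\eta]})-(T_\eta\phi_a)*\phi_b$, which lies in $L^1\cap L^2$. As in (6), the bias of $\hat F(\eta)$ is $-\int wR_\eta$. By (12), $\langle R_\eta,\xi_k\rangle=A_k(\eta)\mathbf 1\{k>k_0\}$. Cauchy–Schwarz with weight $1+y^2$ gives $\|\xi_k\|_1\le C\sqrt{k+1}$. Expanding $R_\eta$ in the basis $(\xi_k)$, the bias is therefore at most
$$\bar w\|R_\eta\|_1\le C\sum_{k>k_0}\rho_a^k\sqrt{k+1}\le C\sqrt{k_0}\,\rho_a^{k_0}$$
in absolute value.

By (12), $e_k(z)$ has standard deviation at most $\sqrt{\bar w}\,\rho_b^k$ under $\mathcal Q_w$. Hence
$$\mathbb E\sup_{\eta\le\bar\eta}\big|\hat F(\eta)-\mathbb E\hat F(\eta)\big|\le CM^{-1/2}\sum_{k\le k_0}(\rho_a/\rho_b)^k\le C\rho_a^{k_0}.$$
Let $\hat\eta$ minimize the continuous function $|\hat F-\alpha|$ on $[0,\bar\eta]$. Then
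$$|F_w(\hat\eta)-\alpha|\le2\sup_{\eta\le\bar\eta}|\hat F(\eta)-F_w(\eta)|.$$
The right side has expectation $O(M^{-\kappa/2}\sqrt{\log M})$, uniformly in $w\in\mathcal W$. ∎
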